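\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Esp}{E^{\mathrm{sp}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Uniformly efficient e-tests of symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vovk and Wang found the Pitman-type efficiency of three e-tests of symmetry
  in the Gaussian model, with each e-test tuned to the true shift.
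  In this paper we construct an e-test of symmetry that needs no tuning
  and competes with an oracle knowing both the shift and the density.
  For every sample size, every shift, and every symmetric log-concave density,
  its e-power is at least $K-C(1+K)^{1/3}$,
  where $K$ is the oracle's e-power and $C$ is an absolute constant.
  The exponent $1/3$ is optimal, and no comparable bound is possible
  for unimodal densities or for signed-rank e-tests.
  We also give an e-test whose Pitman-type efficiency relative to the oracle
  is exactly 1 for every symmetric density with finite Fisher information.
\end{abstract}

\section{Introduction}

A nonparametric procedure can be as efficient as a parametric one
even when we do not know which parametric model it has to compete with.
This possibility was pointed out by Stein \cite{Stein} and realized,
for tests and estimators of location,
by H\'ajek \cite{Hajek}, van Eeden \cite{vanEeden}, Beran \cite{Beran},
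and Stone \cite{Stone}.
Their results are asymptotic:
the density is fixed, its Fisher information is finite,
and the number of observations tends to infinity.

Vovk and Wang \cite{VW} carried Pitman's notion of efficiency over to e-values.
They showed that the e-versions of Fisher's permutation test, the sign test,
and Wilcoxon's signed-rank test have efficiencies $1$, $2/\pi$, and $3/\pi$
against the alternatives $N(\theta,1)$ as $\theta\to0$,
provided the parameter of the e-test is chosen with the knowledge of $\theta$.
They asked what happens for other models, for non-local alternatives,
and when we look at the whole distribution of the e-value
instead of its expected logarithm, the e-power.

Our main result is an inequality that bears on all three questions.
Let $K$ be the largest e-power that an e-variable for symmetry can have
against a given shift of a given symmetric log-concave density.
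We construct one e-variable for each sample size $n$
whose e-power is at least $K-C(1+K)^{1/3}$ against all such alternatives.
The constant $C$ does not depend on the shift, the density, or $n$,
and the Fisher information may be infinite.
Thus to reach an e-power of $\beta\ge1$ we need at most $1+C\beta^{-2/3}$ times
as many observations as the oracle.

The closest finite-sample results that we know concern estimation of the centre of symmetry.
For classes containing the symmetric log-concave densities,
Compton and Valiant \cite{CV} match the oracle's error up to logarithmic factors,
and Wang and Gao \cite{WG} match it up to constant factors.
Gupta et al.\ \cite{GLP} obtain a sharp leading constant,
but their benchmark is the Fisher information of a smoothed density,
which can be far from the oracle's (e.g., for the uniform density).
Laha \cite{Laha} studies asymptotic efficiency at a fixed log-concave density.
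For e-values, Ramdas \cite{Ramdas} attains the optimal growth rate
in the related two-sample problem;
his alternatives are arbitrary but fixed, and the remainder is $o(n)$.
What we add, for testing, is the leading constant 1 uniformly over the log-concave class,
together with the exact order of the worst-case remainder.

Section~\ref{sec:general} collects the standard facts that we need.
We state the main result in Sect.~\ref{sec:uniform}
and derive its consequences for relative efficiency,
including efficiency in the classical sense of size and power.
The e-test is defined in Sect.~\ref{sec:test} and analyzed in Sect.~\ref{sec:proof}.
In Sect.~\ref{sec:limits} we show that the exponent $1/3$ cannot be lowered,
that log-concavity cannot be relaxed to unimodality,
and that none of the three e-tests of \cite{VW} has a similar property.
In Sect.~\ref{sec:Pitman} we return to the setting of \cite{VW},
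where $\beta$ is fixed and $\theta\to0$,
and extend efficiency 1 from the Gaussian density
to an unknown symmetric density with finite Fisher information.
Section~\ref{sec:conclusion} lists open problems.

\section{General principles of e-testing symmetry}
\label{sec:general}

Following \cite{VW}, we call a measurable $E:\R^n\to[0,\infty]$
an \emph{e-variable for symmetry} if, at every point,
its average over the $2^n$ changes of signs of the arguments is at most 1.
It is \emph{admissible} if the average is always equal to 1.
The expectation of such an $E$ is at most 1 whenever the observations
are independent and symmetric around 0.
Assumptions such as log-concavity will only concern the alternative.

Let $f$ be a probability density symmetric around 0, and let $\theta\in\R$.
Under the alternative $(f,\theta)$, to which $\P$ and $\E$ will refer,
the observations $Z_1,\dots,Z_n$ are IID with density $f(\cdot-\theta)$.
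The \emph{e-power} of $E$ is $\E\log E$.
Set $M_i:=|Z_i|$, $S_i:=\sign Z_i$, and
\[
  p(z):=f(z-\theta),\quad q(z):=f(z+\theta),\quad g:=p+q,\quad b:=\frac{p-q}{p+q},
\]
with $0/0:=0$ throughout.
The magnitudes $M_i$ have density $g$ on $(0,\infty)$.
Given $M=(M_1,\dots,M_n)$, the signs are independent with means $b_i:=b(M_i)$.

For $c\in[-1,1]^n$ let
\[
  E_c:=\prod_{i=1}^n(1+c_iS_i).
\]
This is an admissible e-variable even if $c$ depends on $M$
(cf.\ \cite[Sect.~9]{RRLK}).
The oracle takes $c_i:=b_i$, and we denote the result by $E^*$.
The Kullback--Leibler divergence between random signs with means $x$ and $y$ is
\[
  d(x,y):=\frac{1+x}{2}\log\frac{1+x}{1+y}+\frac{1-x}{2}\log\frac{1-x}{1-y}.
\]
The series $d(x,0)=\sum_{l\ge1}x^{2l}/(2l(2l-1))$
and the bound by the $\chi^2$ divergence give
\begin{equation}\label{eq:d}
  \frac{x^2}{2}\le d(x,0)\le x^2\log2,
  \qquad
  d(x,y)\le\frac{(x-y)^2}{1-y^2}.
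\end{equation}
The e-power of $E^*$ is
\[
  K:=nJ,\quad\text{where}\quad J:=\E\,d(b_1,0)\le\log2.
\]
The \emph{regret} of $E$ is $R(E):=K-\E\log E$,
as in the relative growth criterion of \cite{GHK},
and its \emph{conditional regret} is $\E(\log(E^*/E)\mid M)$.
The optimality of $E^*$ asserted in the next lemma is known \cite{Koning,LRR,RW}.

\begin{lemma}\label{lem:oracle}
  The conditional regret of any e-variable $E$ for symmetry is nonnegative.
  Moreover,
  \[
    \E\left|\log E-\log E^*\right|\le R(E)+2\sqrt{2R(E)}
    \quad\text{and}\quad
    \var\log E^*\le2K.
  \]
\end{lemma}

\begin{proof}
  Given $M$, the probability mass function of the signs is $2^{-n}E^*$.
  So $Y:=\log(E^*/E)$ satisfies $\E(e^{-Y}\mid M)\le1$,
  and Jensen's inequality gives the first statement.
  Since $e^{-Y}-1+Y\ge Y_-^2/2$, where $Y_-$ is the negative part of $Y$,
  we have $\E Y_-^2\le2R(E)$; it remains to use $|Y|=Y+2Y_-$.
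  Finally, the inequality $x\log^2x\le(x-1)^2$ and \eqref{eq:d} give
  $\E\log^2(1+b_1S_1)\le\E b_1^2\le2J$.
\end{proof}

Let $\pi$ be a discrete probability measure on $[-1,1]^n$ that depends only on $M$.
The mixture $\sum_c\pi(c)E_c$ is an admissible e-variable.
As it is at least as large as each of its terms, its conditional regret is at most
\begin{equation}\label{eq:cost}
  \sum_{i=1}^n d(b_i,c_i)+\log\frac{1}{\pi(c)}
\end{equation}
for any $c$, which we may choose knowing $f$, $\theta$, and $M$.
We call \eqref{eq:cost} the \emph{cost} of~$c$.

\section{Uniform relative efficiency}
\label{sec:uniform}

The letter $C$ stands for positive absolute constants,
not necessarily the same at different places.
The following is our main result;
the \emph{spacing e-test} $(\Esp_n)$ appearing in it is defined in the next section.

\begin{theorem}\label{thm:main}
  For every $n$ there is an admissible e-variable $\Esp_n$ for symmetry such that,
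  for all symmetric log-concave densities $f$ and all $\theta\in\R$,
  \[
    \E\log\Esp_n\ge K-C(1+K)^{1/3}.
  \]
\end{theorem}

By Lemma~\ref{lem:oracle}, the theorem also controls the e-value itself:
\begin{equation}\label{eq:L1}
  \E\left|\log\Esp_n-\log E^*\right|\le C(1+K)^{1/3}.
\end{equation}

Suppose $\theta\ne0$, so that $J>0$.
The oracle needs $n_*(\beta):=\lceil\beta/J\rceil$ observations
to reach an e-power of $\beta$.
For a sequence $(E_n)$ of e-variables, let $n(\beta)$ be the least $N$
such that $\E\log E_n\ge\beta$ for all $n\ge N$.
The \emph{relative efficiency} of $(E_n)$ is $n_*(\beta)/n(\beta)$.
Pitman-type efficiency is concerned with this ratio as $\theta\to0$,
and Bahadur-type efficiency with this ratio as $\beta\to\infty$.
We can bound it without passing to either limit.

\begin{corollary}\label{cor:efficiency}
  For all symmetric log-concave $f$, all $\theta\ne0$, and all $\beta\ge1$,
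  the spacing e-test satisfies $n(\beta)\le(1+C\beta^{-2/3})\,n_*(\beta)$.
\end{corollary}

\begin{proof}
  By Theorem~\ref{thm:main}, the e-power is at least $\beta$
  whenever $nJ\ge\beta+C\beta^{1/3}$.
  Hence $n(\beta)\le(1+C\beta^{-2/3})n_*(\beta)+1$,
  and $1\le n_*(\beta)/\beta$ because $J<1$.
\end{proof}

\begin{remark}
  The baseline in \cite{VW} only has to be valid under $N(0,1)$,
  and its e-power per observation is $\theta^2/2$.
  For the standard Gaussian $f$ we have
  $J=\theta^2-\E\log\cosh(\theta Z_1)\ge(1-\theta^2)\theta^2/2$,
  so the two baselines agree as $\theta\to0$.
  In general the parametric baseline is unsuitable:
  its e-power is infinite whenever $f$ has bounded support and $\theta\ne0$.
\end{remark}

Since $1/3<1/2$, the error in \eqref{eq:L1} is small
compared with our bound on the random fluctuations of $\log E^*$.
This leads to a statement about critical regions.

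\begin{corollary}\label{cor:classical}
  For each $\gamma\in(0,1)$ there are $C_\gamma,\alpha_\gamma>0$ such that
  the following holds for all $\alpha\in(0,\alpha_\gamma]$,
  all symmetric log-concave $f$, and all $\theta\ne0$.
  If some level-$\alpha$ test of symmetry based on $N$ observations
  has power at least $\gamma$ against $(f,\theta)$,
  then so does the level-$\alpha$ critical region $\{\Esp_n\ge1/\alpha\}$ for every
  \[
    n\ge\left(1+\frac{C_\gamma}{\sqrt{\log(1/\alpha)}}\right)N.
  \]
\end{corollary}

\begin{proof}
  Set $\beta:=\log(1/\alpha)$ and $\tau:=\beta+\log(\gamma/2)$.
  The variable $E^*$ is the likelihood ratio of the alternative
  to IID observations with the symmetric density $(p+q)/2$.
  So with $N$ observations we have $\gamma\le\alpha e^\tau+\P(\log E^*>\tau)$,
  i.e., $\P(\log E^*>\tau)\ge\gamma/2$.
  If $NJ<\tau$, Chebyshev's inequality and Lemma~\ref{lem:oracle}
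  give $(\tau-NJ)^2\le4NJ/\gamma$.
  In any case $NJ\ge\tau-2\sqrt{\beta/\gamma}$.

  With $n$ observations, \eqref{eq:L1} and Lemma~\ref{lem:oracle}
  give $\E|\log\Esp_n-K|\le C\sqrt{1+K}$.
  By Markov's inequality, $\P(\log\Esp_n<\beta)\le1-\gamma$
  as soon as $\beta\ge1$ and $nJ\ge\beta+C'_\gamma\sqrt\beta$, for a suitable $C'_\gamma$.
  For large $\beta$, the ratio of this threshold to the lower bound on $NJ$
  is at most $1+C_\gamma/\sqrt\beta$.
\end{proof}

\section{Spacing e-test}
\label{sec:test}

We will use two known entropy bounds, valid for all $\epsilon\in(0,1]$.
Here and below $\|\cdot\|$ is the Euclidean norm.
\begin{itemize}
\item
  For each $N$ there is a set $\mathcal M(N,\epsilon)\subseteq[0,1]^N$
  of size at most $e^{C/\epsilon}$ such that for every monotone $y\in[0,1]^N$
  some $\bar y\in\mathcal M(N,\epsilon)$ satisfies
  $\bar y\ge y$ coordinatewise and $\|\bar y-y\|^2\le N\epsilon^2$.
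  This is the bound on the bracketing entropy of monotone functions
  \cite[Theorem~2.7.5]{vdVW} for the uniform measure on $N$ points.
\item
  There is a set $\mathcal C(\epsilon)$ of at most $e^{C/\sqrt\epsilon}$
  continuous functions on $[0,1]$ that approximates, to within $\epsilon$ in the uniform norm,
  every difference of two convex 6-Lipschitz functions $[0,1]\to[-6,6]$.
  This is Bronshtein's theorem \cite{Bronshtein}
  (see also \cite[Corollary~2.7.10]{vdVW}) applied to each of the two functions.
\end{itemize}

If some of the magnitudes are tied or equal to 0, we set $\Esp_n:=1$.
Otherwise, in this and the next section,
we renumber the observations so that $M_1>\dots>M_n>0$.
Let $[x]$ be the point of $[0,1/4]$ nearest to $x$.
We define $\pi$ as the distribution of the vector $c$ produced by the following random procedure.
First draw $k\in\{16,32,64,\dots\}$ with probability $8/k$; it is a guess at $K^{1/3}$.
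It splits the indices into three zones, of which the last two may be empty.

\paragraph{The outer zone, $i\le64k^3$.}
Draw $\bar y$ uniformly from $\mathcal M(\min(n,64k^3),1/k)$ and set $c_i:=1-\bar y_i^2$.

\paragraph{The middle zone, $64k^3<i\le k^5$.}
For each power of two $N$ with $64k^3\le N<\min(n,k^5)$, let $N':=\min(2N,n)$,
draw $\chi$ uniformly from $\mathcal C(N^{-2/5})$, and set
\[
  c_i:=\left[\tanh\chi\left(\frac{M_i-M_{N'}}{M_N-M_{N'}}\right)\right],
  \qquad N<i\le N'.
\]

\paragraph{The inner zone, $i>k^5$.}
For $r\in\{k,2k,4k,\dots\}$ put
\begin{equation}\label{eq:parameters}
  w=w_r:=r^4,\qquad s=s_r:=k\sqrt{k/r},\qquad a=a_r:=3s/r^2.
\end{equation}
An \emph{$r$-cell} is a nonempty set of the form $\{i\le n: tw<i\le(t+1)w\}$,
where $t\in\{r,\dots,32r-1\}$.
The $r$-cells cover the indices in $(r^5,(2r)^5]$,
so all the cells together partition the inner zone.
For $i$ in such a cell define
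\begin{equation}\label{eq:score}
  \hat\psi_i:=\frac{1}{M_{(t-1)w}-M_{tw}}-\frac{1}{M_{(t-2)w}-M_{(t-1)w}},
\end{equation}
and let $\hat\psi$ be the vector of these numbers over the whole inner zone.
Draw $j\in\{0,1,\dots\}$ with probability $1/((j+1)(j+2))$
and set $c_i:=[j\hat\psi_i/\|\hat\psi\|]$.
Then make the following correction for each $r$ with $s_r>1$.
Draw uniformly one of the sets of at most $3s_r$ $r$-cells.
If the chosen cells contain $N\ge1$ indices in total,
draw $\bar y$ uniformly from $\mathcal M(N,1/s_r)$
and overwrite $c$ on those indices, taken in increasing order, with $a_r\bar y$.

\medskip
This defines $\pi$, which depends only on $M$. We set
\begin{equation}\label{eq:Esp}
  \Esp_n:=\frac12+\frac14\sum_c\pi(c)\,(E_c+E_{-c}),
\end{equation}
which is an admissible e-variable for symmetry.

\begin{remark}
  Mixing over a finite net is a standard way of bounding logarithmic regret \cite{YB};
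  for monotone sequences it gives regret of order $n^{1/3}$,
  up to logarithms, even for arbitrary data \cite{KKM}.
  Estimating the score $-f'/f$ by differences of reciprocal spacings,
  as in \eqref{eq:score}, is H\'ajek's idea \cite{Hajek};
  for recent results on score estimation under log-concavity, see \cite{Lewis}.
  The regularity of a log-concave density between consecutive dyadic quantiles
  is also exploited in \cite{WG}.
  Our procedure balances the two sources of information:
  it learns $b$ from the signs in the outer and middle zones and in a few exceptional cells,
  and from the magnitudes elsewhere.
\end{remark}

\section{Efficiency of the spacing e-test}
\label{sec:proof}

In this section we prove Theorem~\ref{thm:main}.
The case $\theta=0$ is trivial since $\Esp_n\ge1/2$,
and \eqref{eq:Esp} is unchanged when all signs are reversed.
So let $\theta>0$.
Fix the smallest $k\in\{16,32,\dots\}$ with $k^3\ge K$.
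It suffices to show that $R(\Esp_n)\le Ck$.

\subsection*{What the magnitudes say about the signs}

Write $f=e^{-\phi}$, where $\phi$ is even and convex with values in $(-\infty,\infty]$,
and let $\bar F(z):=\int_z^\infty f$.
For $z>0$ we have $p(z)\ge q(z)$.
So the interior $\mathcal I$ of $\{z>0:g(z)>0\}$ is an interval on which $p>0$.
By log-concavity $q/p$ is nonincreasing on $\mathcal I$,
and so $b$ is nonnegative and nondecreasing there.

The function $u(z):=n\int_z^\infty g$ is a decreasing bijection of $\mathcal I$ onto $(0,n)$.
Set
\[
  \tilde b(x):=b(u^{-1}(x)),\qquad B(x):=\int_0^x\tilde b.
\]
The function $\tilde b$ is nonincreasing, and $\int_0^n\tilde b^2\le2K$ by \eqref{eq:d}.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:small}
  \tilde b(x)\le B(x)/x\le\sqrt{2k^3/x}.
\end{equation}
Since $bg=p-q$, for $z\in\mathcal I$ we also have
\begin{equation}\label{eq:B}
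  B(u(z))=n\int_{z-\theta}^{z+\theta}f>0,
  \qquad
  n\bar F(z+\theta)=\frac{u(z)-B(u(z))}{2}.
\end{equation}

Suppose $z_1\in\mathcal I$ and $u(z_1)\ge32k^3$.
Then \eqref{eq:small} and \eqref{eq:B} give
\begin{equation}\label{eq:interior}
  b(z_1)\le1/4,\qquad n\bar F(z_1+\theta)\ge3u(z_1)/8>0.
\end{equation}
Thus $z_1+\theta$ is an interior point of the support of $f$,
and $\phi$ is finite and Lipschitz on $[-z_1-\theta,z_1+\theta]$.
For $0<z\le z_1$ we can write
\[
  b(z)=\tanh\ell(z),\quad\text{where}\quad
  \ell(z):=\frac{\phi(z+\theta)-\phi(z-\theta)}{2}.
\]
The next lemma is the key step.
It says that the distances between quantiles of the magnitudes
nearly determine $B$, up to the factor $\theta$.

\begin{lemma}\label{lem:spacing}
  Let $z_0<z_1$ be points of $\mathcal I$ with $u(z_1)\ge32k^3$,
  and let $H:=\int_{u(z_1)}^{u(z_0)}\dd x/B(x)$. Then
  \[
    \left(1-b(z_1)^2\right)H\le\frac{z_1-z_0}{\theta}\le H+2\left(b(z_1)-b(z_0)\right).
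  \]
\end{lemma}

\begin{proof}
  Take $z\in[z_0,z_1]$ such that $\phi$ is differentiable at $z\pm\theta$,
  and let $L$ be the affine function that agrees with $\phi$ at these two points.
  A convex function lies below its chord by at most a quarter of the length of the interval
  times the increment of its derivative.
  So $0\le L-\phi\le\theta\ell'(z)$ on $[z-\theta,z+\theta]$.
  Omitting the argument $z$, we have
  \[
    \int_{z-\theta}^{z+\theta}e^{-L}=\frac{\theta(p-q)}{\ell}=\theta g\,\frac{b}{\artanh b}.
  \]
  The last fraction lies in $[1-b^2,1]$; if $b=0$, the integral is simply $\theta g$.
  By \eqref{eq:B},
  \[
    n\theta g\,(1-b^2)\le B(u)\le n\theta g\,e^{\theta\ell'}.
  \]
  Using $e^{-\theta\ell'}\ge1-\theta\ell'$ we obtain
  \[
    (1-b^2)\frac{ng}{B(u)}\le\frac1\theta\le\frac{ng}{B(u)}+\ell'.
  \]
  Now integrate over $[z_0,z_1]$, noting that $u'=-ng$,
  that $b$ is nondecreasing, and that $\artanh$ is 2-Lipschitz on $[0,1/4]$.
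\end{proof}

\subsection*{Typical magnitudes}

Set $u_i:=u(M_i)$ and $u_0:=0$.
Then $u_1/n<\dots<u_n/n$ are uniform order statistics,
so $(u_{i+l}-u_i)/n$ has the beta distribution with parameters $l$ and $n+1-l$.
In particular, the variance of $u_{i+l}-u_i$ is at most $l$,
and Chernoff's bounds for the binomial distribution give
\[
  \P\left(u_{i+l}-u_i\notin[l/2,2l]\right)\le2e^{-l/6}.
\]
With the $r$-cell numbered $t$ we associate
\[
  \Delta_1:=u_{(t-1)w}-u_{(t-2)w},\quad
  \Delta_2:=u_{tw}-u_{(t-1)w},\quad
  \xi:=|\Delta_1-\Delta_2|/\sqrt w.
\]
As $\Delta_1$ and $\Delta_2$ have the same mean, $\E\xi^2\le4$.
Let $G$ be the event that $u_i\in[i/2,2i]$ for all $i$ with $64k^3\le i\le n$
and that $\Delta_1,\Delta_2\in[w/2,2w]$ for all cells. Then
\[
  \P(G^c)\le\sum_{i\ge64k^3}2e^{-i/6}+\sum_r124\,r\,e^{-r^4/6}\le Ck^{-6}.
\]
Since $\Esp_n\ge1/2$, the conditional regret never exceeds $\log2+\sum_id(b_i,0)$.
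The sum has mean $K$ and variance at most $K$.
By the Cauchy--Schwarz inequality, $G^c$ contributes at most $C$ to the regret.

On $G$ the conditional regret is at most $\log4$ plus the cost \eqref{eq:cost} of any $c$.
We bound $\pi(c)$ from below by the probability of one sequence of draws producing $c$.
Drawing our $k$ costs $\log(k/8)$, and the rest of the cost is a sum over the three zones.
All pointwise bounds below are on the event $G$.

\subsection*{The outer and middle zones}

In the outer zone apply the defining property of $\mathcal M$
to the monotone vector $y_i:=\sqrt{1-b_i}$.
For the resulting $c_i=1-\bar y_i^2$, \eqref{eq:d} gives
\[
  d(b_i,c_i)\le\frac{(\bar y_i^2-y_i^2)^2}{\bar y_i^2}\le4(\bar y_i-y_i)^2
\]
(if $\bar y_i=0$, then $b_i=c_i=1$ and the divergence is 0).
So this zone costs at most $4\cdot64k^3/k^2+Ck\le Ck$.

Next consider a block $N<i\le N'$ of the middle zone,
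and put $z_0:=M_{N'}$ and $z_1:=M_N$.
We have $u(z_1)\ge N/2\ge32k^3$ and $u(z_0)\le4N$.
Let $\Lambda\ge0$ be the right derivative of $\phi$ at $z_1+\theta$;
it is a Lipschitz constant for $\phi$ on $[-z_1-\theta,z_1+\theta]$.
Convexity of $\phi$ gives $\Lambda\bar F(z_1+\theta)\le f(z_1+\theta)$,
and monotonicity of $f$ on $(0,\infty)$ gives
$(z_1-z_0)f(z_1+\theta)\le\bar F(z_0+\theta)$.
By \eqref{eq:B} and \eqref{eq:interior},
\[
  \Lambda(z_1-z_0)\le\frac{\bar F(z_0+\theta)}{\bar F(z_1+\theta)}
  \le\frac{2N}{3N/16}=\frac{32}{3}.
\]
Regard $(\phi(z\pm\theta)-\phi(z_0-\theta))/2$
as functions of $(z-z_0)/(z_1-z_0)\in[0,1]$.
They are convex and $(16/3)$-Lipschitz,
their values at 0 are $\ell(z_0)\in[0,1/3]$ and 0, and their difference is $\ell$.
So some $\chi\in\mathcal C(N^{-2/5})$ gives $|c_i-b_i|\le N^{-2/5}$ throughout the block;
the truncation $[\cdot]$ does no harm as $b_i\in[0,1/4]$.
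By \eqref{eq:d}, the block costs at most $2N\cdot N^{-4/5}+CN^{1/5}$.
The sum over the powers of two $N<k^5$ is at most $Ck$.

\subsection*{The inner zone}

We record the following consequences of \eqref{eq:parameters}:
\begin{equation}\label{eq:sums}
  ar\le3,\quad wa^2=9s^2,\quad
  \sum_rs_r\le4k,\quad\sum_rs_r^2=2k^2,\quad\sum_r\frac{s_r^2}{r}\le2k.
\end{equation}
For the $r$-cell numbered $t$ set $V:=b_{(t-2)w}-b_{\min((t+1)w,n)}\ge0$.
Since $u_{(r-2)w}\ge r^5/4\ge32k^3$ and $\sqrt{8k^3/r^5}\le a$, \eqref{eq:small} gives
\begin{equation}\label{eq:a}
  \tilde b(x)\le B(x)/x\le a<1/4\qquad\text{for }x\ge u_{(r-2)w}.
\end{equation}
The sequence $(b_i)$ is nonincreasing,
and each $V$ spans at most three consecutive stretches of $w$ indices. Therefore,
\begin{equation}\label{eq:V}
  V\le a\quad\text{and}\quad\sum_{r\text{-cells}}V\le3a.
\end{equation}

\begin{lemma}\label{lem:score}
  On $G$, every index $i$ in an $r$-cell satisfies
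  \[
    |\theta\hat\psi_i-b_i|\le C\left(V+\frac{a(1+\xi)}{r}\right).
  \]
\end{lemma}

\begin{proof}
  Let $x_0,x_1,x_2$ be $u_{(t-2)w},u_{(t-1)w},u_{tw}$,
  so that $\Delta_l=x_l-x_{l-1}$ for $l=1,2$ and $rw/4\le x_0<x_2\le64rw$.
  By \eqref{eq:a}, $B\le64arw$ on $[x_0,x_2]$. Set
  \[
    D_l:=\frac{u^{-1}(x_{l-1})-u^{-1}(x_l)}{\theta},\quad
    H_l:=\int_{x_{l-1}}^{x_l}\frac{\dd x}{B(x)},\quad
    \mu_l:=\frac{1}{\Delta_l}\int_{x_{l-1}}^{x_l}B(x)\dd x.
  \]
  Then $\theta\hat\psi_i=1/D_2-1/D_1$.
  We replace $1/D_l$ first by $1/H_l$ and then by $\mu_l/\Delta_l$.

  Lemma~\ref{lem:spacing} gives $(1-a^2)H_l\le D_l\le H_l+2V$.
  As $1/H_l\le64arw/\Delta_l\le128ar$ and $ar\le3$,
  \[
    \left|\frac{1}{D_l}-\frac{1}{H_l}\right|
    \le\frac{2a^2}{H_l}+\frac{2V}{H_l^2}
    \le C\left(\frac ar+V\right).
  \]

  The number $\Delta_l/H_l\le\mu_l$ is the harmonic mean of $B$ on $[x_{l-1},x_l]$.
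  The average of $(B-\mu_l)^2/(\mu_lB)$ over this interval equals $\mu_lH_l/\Delta_l-1$.
  Hence $\mu_l-\Delta_l/H_l$ is at most the average of $(B-\mu_l)^2/B$, and by \eqref{eq:a}
  \[
    0\le\frac{\mu_l}{\Delta_l}-\frac{1}{H_l}
    \le\frac{\Delta_l\,\tilde b(x_{l-1})^2}{B(x_{l-1})}
    \le\frac{\Delta_l\,a}{x_{l-1}}\le\frac{8a}{r}.
  \]

  On $[x_0,x_2]$ the values of $\tilde b$ lie in $[b_i,b_i+V]$.
  So $\mu_1=B(x_1)-y_1\Delta_1/2$ and $\mu_2=B(x_1)+y_2\Delta_2/2$
  for some $y_1,y_2\in[b_i,b_i+V]$. It follows that
  \[
    \left|\frac{\mu_2}{\Delta_2}-\frac{\mu_1}{\Delta_1}-b_i\right|
    \le V+B(x_1)\frac{|\Delta_1-\Delta_2|}{\Delta_1\Delta_2}
    \le V+\frac{256\,ar\xi}{\sqrt w}=V+\frac{256\,a\xi}{r}.
  \]
  Adding the three bounds proves the lemma.
\end{proof}

Let $W$ be the sum of $wa^2(1+\xi)^2/r^2$ over all cells.
There are at most $31r$ $r$-cells, so \eqref{eq:sums} gives
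$\E W\le C\sum_rs_r^2/r\le Ck$.

We now specify the draws.
Take $j:=\lfloor\theta\|\hat\psi\|\rfloor$,
so that $j\hat\psi/\|\hat\psi\|$ is within Euclidean distance 1 of $\theta\hat\psi$.
Call an $r$-cell \emph{exceptional} if $V>a/s$.
By \eqref{eq:V} there are at most $3s$ such cells, and there are none if $s\le1$.
Choose exactly these cells for correction.
They contain at most $3sw$ indices,
and on these $(b_i/a)$ is a monotone vector with entries in $[0,1]$.
So for a suitable $\bar y$ they contribute at most $a^2\cdot3sw/s^2=27s$
to $\sum(b_i-c_i)^2$.
For the other $r$-cells, \eqref{eq:V} gives $\sum wV^2\le3wa^2/s=27s$.
By Lemma~\ref{lem:score}, \eqref{eq:d}, and \eqref{eq:sums},
and since all $b_i$ and $c_i$ in this zone lie in $[0,1/4]$,
\[
  \sum_{i>k^5}d(b_i,c_i)\le2\sum_{i>k^5}(b_i-c_i)^2
  \le C\Bigl(1+W+\sum_rs_r\Bigr)\le C(k+W).
\]

It remains to pay for the draws.
Let $r=2^lk$ be such that $s=k2^{-l/2}>1$.
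The number of sets of at most $3s$ among at most $31r$ cells
does not exceed $(31er/(3s))^{3s}$, and $r/s=2^{3l/2}$.
So the choice of the cells and of $\bar y$ costs at most $Ck2^{-l/2}(1+l)$,
and the sum over $l$ is at most $Ck$.
As for $j$, Lemma~\ref{lem:score}, \eqref{eq:V}, and \eqref{eq:sums} give
\[
  j^2\le2\sum_ib_i^2+C\Bigl(W+\sum_rw_ra_r^2\Bigr)\le2\sum_ib_i^2+C(W+k^2),
\]
and so $\E(j^21_G)\le Ck^3$.
Drawing $j$ costs $\log((j+1)(j+2))\le C(1+j^{2/3})$,
whose integral over $G$ is at most $Ck$ by Jensen's inequality.

Each zone thus contributes at most $Ck$ to the regret,
and Theorem~\ref{thm:main} is proved.\qed

\section{Limits of uniform efficiency}
\label{sec:limits}

Our lower bound uses the standard connection between regret and mutual information
(see, e.g., \cite[Chap.~13]{CT}).
We perturb the Gaussian density by oscillations of period $4\theta$.
They nearly cancel in $g=p+q$, so they can only be learned from the signs.

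\begin{theorem}\label{thm:lower}
  For all sufficiently large $n$ and every e-variable $E$ for symmetry on $\R^n$:
  \begin{enumerate}
  \item[(i)]
    there are a smooth symmetric log-concave $f$ and $\theta>0$ such that
    $n^{3/5}/C\le K\le Cn^{3/5}$ and $R(E)\ge K^{1/3}/C$;
  \item[(ii)]
    there are a smooth symmetric unimodal $f$ and $\theta>0$ such that
    $n^{1/3}/C\le K\le Cn^{1/3}$ and $R(E)\ge K/C$.
  \end{enumerate}
\end{theorem}

Part~(ii) is a counterpart for e-power of the impossibility result
for estimation under unimodality in \cite[Theorem~1.5]{CV}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Put $\sigma:=2$ in case~(i) and $\sigma:=1$ in case~(ii).
  We will choose absolute constants $\delta>0$, $A>0$, and $L\in\{1,2,\dots\}$, in this order.
  Define $\theta$ by $n\theta^{2\sigma+1}=A$ and let $T:=\lfloor1/(4L\theta)\rfloor$;
  for large $n$ we have $\theta<1$ and $T\ge1$.
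  Fix a nonzero smooth $\eta$ supported in $(0,2)$ with $|\eta|,|\eta'|,|\eta''|\le1$, and set
  \[
    \omega(y):=\sum_{l=0}^{2L-1}(-1)^l\eta(y-2l),\qquad
    \omega_j(x):=\omega\left(\frac{x-1}{\theta}-4Lj\right),\quad0\le j<T.
  \]
  The $\omega_j$ have disjoint supports in $(1,2)$ and integrate to 0.
  Let $f_0$ be the standard Gaussian density, and for $v\in\{-1,1\}^T$ let
  \[
    f_v(x):=f_0(x)+\delta\theta^\sigma\sum_jv_j\omega_j(|x|).
  \]
  For small $\delta$ this is a symmetric density with $f_0/2\le f_v\le1$.
  If $\sigma=2$, then $f_v/f_0-1$ and its first two derivatives are bounded by $C\delta$,
  so $(\log f_v)''<0$ for small $\delta$.
  If $\sigma=1$, then $|f_v'-f_0'|\le\delta$ and $f_0'$ is negative and bounded away from 0 on $[1,2]$,
  so $f_v$ is unimodal for small $\delta$.
  Fix such a $\delta$.

  Let $g_v$ and $g_0$ be the densities of the magnitudes under $(f_v,\theta)$ and $(f_0,\theta)$.
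  For $f_0$ we have $b(z)=\tanh(\theta z)$.
  Passing to $f_v$ changes nothing for $z\ge3$.
  On $(0,3)$ it changes $p-q$ by at most $2\delta\theta$ and keeps $g_v\ge f_0(3)/2$.
  By \eqref{eq:d}, for every $v$,
  \begin{equation}\label{eq:K}
    n\theta^2/C\le K\le Cn\theta^2.
  \end{equation}

  Now draw $v$ uniformly at random, and write $\mathsf H$ and $\mathsf I$
  for entropy and mutual information and $S$ for the vector of signs.
  Given $M$, the function $2^{-n}E$ of the signs sums to at most 1.
  So the average e-power of $E$ is at most $n\log2-\mathsf H(S\mid M)$,
  whereas the average of $K$ is $n\log2-\mathsf H(S\mid M,v)$.
  The average regret is therefore at least
  \begin{equation}\label{eq:information}
    \mathsf I(v;S\mid M)=T\log2-\mathsf I(v;M)-\mathsf H(v\mid Z_1,\dots,Z_n).
  \end{equation}

  The sum $\omega(y-1)+\omega(y+1)$ telescopes to $\eta(y+1)-\eta(y+1-4L)$.
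  So $|g_v-g_0|\le2\delta\theta^\sigma$,
  and $g_v=g_0$ outside a subset of $(0,3)$ of measure at most $4\theta T$. Hence
  \[
    \mathsf I(v;M)\le n\max_v\KL(g_v\|g_0)
    \le n\max_v\int_0^\infty\frac{(g_v-g_0)^2}{g_0}
    \le\frac{16\delta^2A}{f_0(3)}\,T.
  \]
  This does not involve $L$ except through $T$, and we fix $A$ so that it is at most $T/10$.

  The statistic $n^{-1}\sum_i\omega_j(Z_i-\theta)-\int\omega_jf_0$
  has, given $v$, mean $v_j\delta\theta^\sigma\int\omega_j^2$
  and variance at most $n^{-1}\int\omega_j^2$,
  where $\int\omega_j^2=2L\theta\int\eta^2$.
  By Chebyshev's inequality its sign differs from $v_j$
  with probability at most $1/(2AL\delta^2\int\eta^2)$.
  Fix $L$ so that this is at most $1/10$.
  Fano's inequality for each $v_j$ then gives $\mathsf H(v\mid Z_1,\dots,Z_n)\le0.33\,T$.

  Thus \eqref{eq:information} is at least $T/4$,
  and $R(E)\ge T/4\ge1/(C\theta)$ for some $v$.
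  By \eqref{eq:K}, $K$ has order $\theta^{1-2\sigma}$,
  which is $\theta^{-3}$ in case~(i) and $\theta^{-1}$ in case~(ii).
  Both statements follow.
\end{proof}

The exponent in Corollary~\ref{cor:efficiency} is optimal as well.
Indeed, given any sequence $(E_n)$ and a large $n$,
take the alternative and the constant $C$ from part~(i),
and set $\beta:=K-K^{1/3}/(2C)$.
Then $n(\beta)>n=K/J$, so the relative efficiency is at most $\beta/K+1/n$.
Since $n$ has order $K^{5/3}$, this falls short of 1
by at least a constant multiple of $\beta^{-2/3}$.

\subsection*{Fisher-type, sign, and Wilcoxon's e-tests}

The Fisher-type e-variable $\prod_ie^{\lambda Z_i}/\cosh(\lambda Z_i)$ of \cite{VW}
can have efficiency 0 in the log-concave class, even with the best $\lambda$.
If $f$ is uniform on $[-1,1]$ and $\theta\in(0,1/2)$, then $J=\theta\log2$.
The e-power per observation of that e-variable is at most
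$\lambda\theta-\frac12\log\cosh(\lambda/2)$,
whose supremum over $\lambda$ is $O(\theta^2)$ as $\theta\to0$.

The other two e-tests of \cite{VW}, and all their mixtures,
consist of \emph{signed-rank e-variables},
which depend only on the signs and the ordering of the magnitudes.
For these no bound on the regret of the form $o(K)$ is possible.

\begin{proposition}
  Let $\beta,\epsilon>0$.
  For all sufficiently large $n$ and every signed-rank e-variable $E$ on $\R^n$,
  there are a symmetric log-concave $f$ and $\theta>0$
  with $K\ge\beta$ and $\E\log E\le\epsilon$.
\end{proposition}

\begin{proof}
  Fix $h>\sqrt{2\beta}$ and an integer $T>e^{h^2}/\epsilon$.
  For $j=1,\dots,T$ let $\epsilon_j:=n^{-j/(T+1)}$, $x_j:=1/\epsilon_j-1$,
  \[
    f_j(x):=\frac{\epsilon_j}{2}\exp\left(-\max(|x|-x_j,0)\right),
    \qquad\theta_j:=\frac{h}{\sqrt{n\epsilon_j}}\to0.
  \]
  Under $(f_j,\theta_j)$ we have $0\le b\le\tanh\theta_j$,
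  with $b(z)=0$ for $z\le x_j-\theta_j$ and $b(z)=\tanh\theta_j$ for $z\ge x_j+\theta_j$.
  A magnitude exceeds either threshold with probability $(1+o(1))\epsilon_j$.
  So $K\to h^2/2>\beta$.

  Under each alternative replace $M_i$ by the value $U_i$ of its survival function.
  Then $E$ is the same function of the pairs $(U_i,S_i)$ for all $j$.
  Its mean is at most 1 under $P^n$,
  where $P$ is the uniform distribution on $(0,1)\times\{-1,1\}$.
  Under the $j$th alternative a pair has density $1+S\rho_j(U)$ w.r.t.\ $P$,
  where $0\le\rho_j\le\theta_j$ and $\rho_j$ vanishes outside $(0,(1+o(1))\epsilon_j)$.
  Thus $n\int\rho_j^2\le h^2+o(1)$, and $n\int\rho_j\rho_l\to0$ for $j\ne l$.
  Let $Q$ be the average of the $T$ distributions of the $n$ pairs.
  By Jensen's inequality, used twice, the average e-power is at most
  \begin{align*}
    \KL(Q\|P^n)
    &\le\log\int\left(\frac{\mathrm{d}Q}{\mathrm{d}P^n}\right)^2\dd P^n
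    =\log\Biggl(\frac{1}{T^2}\sum_{j,l}\Bigl(1+\int\rho_j\rho_l\Bigr)^n\Biggr)\\
    &\le e^{h^2}/T+o(1).\qedhere
  \end{align*}
\end{proof}

\section{Pitman-type efficiency for an unknown density}
\label{sec:Pitman}

Corollary~\ref{cor:efficiency} is informative for large $\beta$.
If $\beta$ is known in advance and the density is fixed and regular,
nothing need be lost as $\theta\to0$, whatever the value of $\beta$.
The result of this section is an e-version of the classical adaptive results
\cite{Hajek,vanEeden,Beran,Stone}.
We drop log-concavity and assume that $f$ is symmetric and absolutely continuous,
with finite Fisher information $I:=\int\psi^2f$,
where $\psi:=-f'/f$ on $\{f>0\}$ and $\psi:=0$ elsewhere.

We estimate $\psi$ by score matching \cite{Cox,Hyvarinen}.
Fix a sequence $\chi_1,\chi_2,\dots$ of odd smooth compactly supported functions
that is uniformly dense in the odd continuous functions vanishing at infinity.
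Let $\mathcal X_n$ consist of 0 and those $\chi_j$ with $j\le\log n$
that satisfy $|\chi_j|,|\chi_j'|,|\chi_j''|\le\log n$.
Let $\hat\chi$ be the first minimizer of $\sum_i(\chi(M_i)^2-2\chi'(M_i))$
over $\chi\in\mathcal X_n$, and put $y_i:=\hat\chi(M_i)$.
For $h\in\R$ define $E_{n,h}:=E_c$,
where $c_i$ is the point of $[-1/2,1/2]$ nearest to $hy_i/\|y\|$.
This is an admissible e-variable for symmetry, and it involves neither $f$ nor $\theta$.

\begin{theorem}\label{thm:Pitman}
  We have $J\sim I\theta^2/2$ as $\theta\to0$.
  If $n\to\infty$ and $\theta\sqrt{nI}\to t\ne0$, then
  \begin{equation}\label{eq:Pitman}
    \limsup R(E_{n,h})\le\tfrac43(h-t)^2.
  \end{equation}
  For every $\beta>0$, with $h:=\sqrt{2\beta}\,\sign\theta$,
  the smallest $n$ such that $\E\log E_{n,h}\ge\beta$
  is $(1+o(1))\,n_*(\beta)$ as $\theta\to0$.
\end{theorem}

\begin{proof}
  Regard $p$, $q$, and $b$ as functions on $\R$, and put $\bar g:=(p+q)/2$.
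  The location model is differentiable in quadratic mean \cite[Example~7.8]{vdV}, so
  $(\sqrt p-\sqrt q)/\theta\to\psi\sqrt f$ and $\sqrt{\bar g}\to\sqrt f$ in $L^2(\R)$.
  We have
  \[
    b\sqrt{\bar g}=(\sqrt p-\sqrt q)\,\frac{\sqrt p+\sqrt q}{\sqrt{2(p+q)}},
  \]
  where the fraction is at most 1 and tends to 1 pointwise on $\{f>0\}$.
  So $b\sqrt{\bar g}/\theta\to\psi\sqrt f$ in $L^2(\R)$.
  The series for $d(x,0)/x^2$ is bounded and continuous with value $1/2$ at 0,
  and $b\to0$ on $\{f>0\}$; this gives $J\sim I\theta^2/2$.
  Also, writing $\|\cdot\|_f$ for the norm of $L^2(f)$, for every $j$ we get
  \begin{equation}\label{eq:L2}
    \E\left(b_1/\theta-\chi_j(M_1)\right)^2\to\|\psi-\chi_j\|_f^2.
  \end{equation}

  The functions $\chi\tilde\chi$ and $\chi'$, for $\chi,\tilde\chi\in\mathcal X_n$, are even.
  Their number, their absolute values, and their Lipschitz constants are all $O(\log^2n)$.
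  Let $\delta_n$ be the largest absolute difference
  between the average of such a function over $M_1,\dots,M_n$ and its integral against $f$.
  Since $\theta=O(n^{-1/2})$, we have $\E\delta_n=O(n^{-1/2}\log^4n)\to0$.
  Integration by parts gives $\int(\chi^2-2\chi')f=\|\chi-\psi\|_f^2-I$.
  Given $\epsilon>0$, choose $j$ with $\|\chi_j-\psi\|_f\le\epsilon$,
  which is possible as $\psi$ is odd.
  For large $n$ we have $\chi_j\in\mathcal X_n$, and so
  \[
    \|\hat\chi-\psi\|_f^2\le\epsilon^2+6\delta_n,
    \qquad
    \frac1n\sum_i\left(y_i-\chi_j(M_i)\right)^2\le4\epsilon^2+13\delta_n.
  \]
  As $\epsilon$ is arbitrary, the second inequality and \eqref{eq:L2}
  give $\E\sum_i(\theta y_i-b_i)^2\to0$.
  The first, together with $\bigl|\|y\|^2/n-\|\hat\chi\|_f^2\bigr|\le\delta_n$,
  gives $\theta\|y\|\to t$ in mean square.
  For large $n$ we have $|\theta y_i|\le1/2$ for all $i$,
  and so $\|c-\theta y\|\le\bigl|h-\theta\|y\|\bigr|$.
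  Thus $\limsup\E\sum_i(c_i-b_i)^2\le(h-t)^2$, and \eqref{eq:d} yields \eqref{eq:Pitman}.

  For the last statement let $\theta>0$, the other case being symmetric.
  For all $t>h$ close enough to $h$ we have $t^2/2-\frac43(t-h)^2>\beta$,
  so $\lceil t^2/(I\theta^2)\rceil$ observations suffice for small $\theta$.
  On the other hand, $n_*(\beta)\sim h^2/(I\theta^2)$ observations are necessary.
\end{proof}

Therefore, the family $\{E_{n,h}:h\in\R\}$ has asymptotic relative efficiency 1,
as defined in \cite[Sect.~5]{VW}, w.r.t.\ the family of all e-variables for symmetry.
The same is true w.r.t.\ the parametric baseline of \cite{VW}
whenever $\KL(f(\cdot-\theta)\|f)\sim I\theta^2/2$, as in the Gaussian case.
When $h=t$, Lemma~\ref{lem:oracle} shows that $\log E_{n,h}-\log E^*\to0$ in mean,
so the agreement with the oracle extends to the whole distribution of the e-value.

\section{Directions of further research}
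\label{sec:conclusion}

\subsection*{Constants and computation}

The constant produced by our proof of Theorem~\ref{thm:main} is large,
and the spacing e-test averages over nets that we have not described explicitly.
It shows what is achievable, but it is not intended for small data sets.
We do not know whether the same bound is attained by a simple and fast procedure,
or whether the worst-case regret is asymptotically a constant times $K^{1/3}$.

\subsection*{Other classes of alternatives}

The worst-case regret has order $K^{1/3}$ for log-concave densities
and order $K$ for unimodal ones.
Natural intermediate classes are the unimodal densities with a monotone hazard rate \cite{WG}
and the mixtures of a bounded number of log-concave densities with a common centre \cite{CV}.
Our proof does not cover them, since it uses the convexity of $\phi$ throughout.

\subsection*{Sequential testing}

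The e-variables $\Esp_n$ are designed for a fixed sample size.
It would be interesting to find the smallest regret
achievable by a test martingale against the same alternatives,
and in particular how it has to depend on $n$.

\end{document}
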